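# SGD in the Large via Fourth Moments: A Short Proof of the Volterra Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paquette, Lee, Pedregosa and Paquette (2021) proved that the loss of multi-pass stochastic gradient descent (SGD) on a large random least squares problem converges to the solution of a Volterra equation. We give a short, self-contained proof. Its main ingredient is a one-step estimate: the largest fourth moment of a one-dimensional projection of the residual grows by a factor of at most $1+O(\beta/n)$, where $\beta$ is the batch size and $n$ is the number of samples. The rest consists of variance computations, Doob's inequality and Gronwall's inequality. The argument also removes the stepsize restriction, needs only a fourth moment of the noise, and extends the batch sizes from $\beta\le n^{1/5-\delta}$ to the optimal range $\beta=o(n)$.

## 1 Introduction

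Stochastic gradient descent is usually run with a large stepsize and for several passes over a fixed data set. For least squares with high-dimensional random data, Paquette et al. (2021) found an exact description of this regime. With time measured in passes, the loss converges to the solution $\psi_0$ of

$$
\begin{gathered}
\psi_0(t)=\tfrac R2h_1(t)+\tfrac{\widetilde R}2\big(rh_0(t)+1-r\big)+\gamma^2r\int_0^th_2(t-s)\psi_0(s)\,ds,\\
\text{where}\quad h_\ell(t)=\int_0^\infty x^\ell e^{-2\gamma tx}\,d\mu(x).
\end{gathered}\tag{1}
$$

Here $\gamma$ is the stepsize, $r$ is the number of features per sample, $\mu$ is the limiting spectrum of the Hessian, and $R,\widetilde R$ measure the initial error and the noise. Picard iteration shows that (1) has a unique continuous solution.

The difficulty comes from the reuse of data. A step of SGD changes the loss only slightly if the sampled entries of the residual are small. One must therefore show that the residual stays spread over its coordinates, although it depends on all the samples seen so far. The original proof bounds the largest coordinate along the whole trajectory, using a bootstrap and a martingale inequality that allows for exceptional jumps.

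We instead bound the fourth moment of the residual in *every* direction, with the supremum over directions taken *outside* the expectation. This quantity satisfies a closed recursive inequality whose only input from the data is an operator norm.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. All limits are as $n\to\infty$.

### 1.1 Problem setting

Let $A\in\mathbb R^{n\times d}$ be a data matrix, $\widetilde x\in\mathbb R^d$ a signal and $\eta\in\mathbb R^n$ a noise vector. The objective is

$$
f(x)=\frac1{2n}\|Ax-b\|^2,\qquad b=A\widetilde x+\sqrt n\,\eta ,
$$

and SGD with stepsize $\gamma$ and batch size $\beta=\beta(n)$ is the iteration

$$
x_{k+1}=x_k-\frac\gamma nA^TP_k(Ax_k-b),\qquad P_k=\sum_{i\in B_k}e_ie_i^T.\tag{2}
$$

Each $B_k$ is a uniformly random subset of $\{1,\dots,n\}$ of size $\beta$. The objects $A,\eta,B_0,B_1,\dots$ are independent, as in the original model.

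**Assumption 1.1 (Initialization and noise).** The vector $z=x_0-\widetilde x$ is deterministic, with $\|z\|^2=R$. The entries of $\eta$ are i.i.d. and centered, with variance $\widetilde R/n$ and $n\,\mathbb E\eta_1^4\to0$.

Paquette et al. (2021) assume bounds on all moments of $\|\eta\|_\infty$. These give $\mathbb E\eta_1^4=O(n^{\epsilon-2})$ for every $\epsilon>0$, so their assumption implies ours. The assumption on the data is the same as theirs.

**Assumption 1.2 (Data matrix).** We have $d/n\to r\in(0,\infty)$, and with $H=\frac1nA^TA$:

1. The empirical spectral measure of $H$ converges weakly in probability to a deterministic, compactly supported $\mu$.
2. The norm $\|H\|$ converges in probability to $\lambda^+=\max\operatorname{supp}\mu$.
3. For fixed orthogonal matrices $O$ and $V$, both $OA$ and $AV$ have the law of $A$.

### 1.2 Main contributions

**A short proof of the Volterra limit.** We prove the following statement.

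**Theorem 1.1 (Concentration of SGD).** *Let Assumptions 1.1 and 1.2 hold, let $\gamma>0$, and suppose $\beta/n\to0$. Then for every $T>0$,*

$$
\sup_{0\le t\le T}\Big|f\big(x_{\lfloor nt/\beta\rfloor}\big)-\psi_0(t)\Big|\longrightarrow0\quad\text{in probability.}
$$

The proof stays in discrete time and uses no stopping times, meshes or tail bounds. Table 1 lists what is replaced.

| Task | Paquette et al. (2021) | This paper |
|---|---|---|
| Delocalize the residual | Exponential martingales with exceptional jumps, and a bootstrap | One-step moment inequality |
| Control the martingale error | Poisson embedding, Burkholder–Davis–Gundy, time meshes | Doob's $L^2$ inequality |
| Average the diagonal | Concentration on the orthogonal group | Variance of a quadratic form |
| Handle the noise $\eta$ | Separate estimates along the trajectory | Part of the initial condition |
| Pass to the limit | Stability of Volterra resolvents | Discrete Gronwall inequality |

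*Table 1: The tools used in the two proofs.*

**All stepsizes and all sublinear batches.** Theorem 1.1 contains the main theorem of Paquette et al. (2021, Theorem 1.1), which also requires $\gamma<\frac2r(\int x\,d\mu)^{-1}$ and $\beta\le n^{1/5-\delta}$. The condition $\beta=o(n)$ cannot be relaxed. If $\beta/n\ge c>0$ along a subsequence, the loss process is constant on $[0,c)$, so the conclusion fails unless $\psi_0$ is constant near $0$.

**Related work.** *Limits of multi-pass SGD.* Paquette, Paquette, Adlam and Pennington (2022) replace orthogonal invariance by resolvent conditions and compare SGD with a diffusion. They treat general quadratic statistics and obtain bounds with overwhelming probability, which we do not. Their theorem is for batch size one, and they note that the same behavior is expected for $\beta=o(n)$. Lee et al. (2022) study the residual over a fixed number of steps with $\beta$ proportional to $n$. Fan and Wang (2026) allow nonlinear models and $\beta\asymp n^\alpha$ with $\alpha<1$, for data with independent entries. They use approximate message passing and a leave-one-out bootstrap. Collins-Woodfin and Paquette (2024) give a short proof for one-pass SGD, under hypotheses that exclude sampling from a fixed data set.

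*Sources of the method.* The approximation of a certain diagonal by its average, which we use in Step 3, is the "key lemma" of Paquette et al. (2021). Applying Gronwall's inequality to a closed family of quadratic statistics follows Paquette et al. (2022) and Collins-Woodfin and Paquette (2024), who index the family by resolvents. Indexing it by matrix powers appears in Yoshida and Okada (2019) for online learning. Combining Doob's and Gronwall's inequalities is the classical route to fluid limits (Darling and Norris, 2008). Moments of random matrix products are bounded one factor at a time by Huang et al. (2022), and moments of the error norm of linear iterations by Anderson et al. (2025). Our contribution is to obtain delocalization from a one-step bound on *directional* moments, and to show that this weak form of delocalization controls every error term.

## 2 Dynamics of SGD: reduction to a linear system

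This section proves Theorem 1.1 from three estimates, which are stated where they are needed and proved in the appendix. Fix $T$ and set

$$
p=\beta/n,\qquad N=\lfloor T/p\rfloor,\qquad L=\lambda^++1,\qquad \delta_n=n^{-1}+n\,\mathbb E\eta_1^4 .
$$

Both $p$ and $\delta_n$ tend to $0$. We take $n$ large enough that $d\ge rn/2$ and $\delta_n\le1$. Constants $C$ depend only on $\gamma,T,L,r,R,\widetilde R$. In particular, they do not depend on $n$, on the step $k$, or on the exponent $\ell$ below.

**Step 1: Passing to the residual.** Put $K=\frac1nAA^T$ and $w_k=n^{-1/2}(Ax_k-b)$. Then (2) becomes

$$
w_{k+1}=w_k-\gamma KP_kw_k,\qquad w_0=n^{-1/2}Az-\eta,\qquad f(x_k)=\tfrac12\|w_k\|^2.\tag{3}
$$

We make two reductions.

* *We may assume $\|K\|\le L$ surely.* Replace $A$ by $A\mathbf 1_{\{\|K\|\le L\}}$. This preserves the assumptions and changes the process only on an event of vanishing probability.
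* *We may assume $z$ is uniform on the sphere of radius $\sqrt R$, independently of everything else.* For fixed orthogonal $V$, the pair $(AA^T,AVz)$ has the law of $(AA^T,Az)$, because $AV$ has the law of $A$. By (3), the law of $(w_k)_{k\ge0}$ is therefore the same for all $z$ on that sphere.

Let $m_0=1$ and $m_\ell=rh_\ell(0)$ for $\ell\ge1$. The matrices $H$ and $K$ have the same nonzero eigenvalues, all in $[0,L]$. Hence $0\le m_\ell\le L^\ell$ and, in probability,

$$
\tfrac1d\operatorname{tr}H^\ell\to h_\ell(0),\qquad \tfrac1n\operatorname{tr}K^\ell\to m_\ell .\tag{4}
$$

**Step 2: The Volterra equation as a linear system.** On sequences $g=(g_\ell)_{\ell\ge0}$, define

$$
(\mathcal Lg)_\ell=-2\gamma g_{\ell+1}+\gamma^2m_{\ell+2}\,g_0,\qquad \|g\|_*=\sum_{\ell\ge0}(2L)^{-\ell}|g_\ell| .
$$

The operator $\mathcal L$ is bounded:

$$
\|\mathcal Lg\|_*\le(4\gamma L+2\gamma^2L^2)\|g\|_*.\tag{5}
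$$

Extend $\psi_0$ to a sequence $\psi=(\psi_\ell)_{\ell\ge0}$ by

$$
\psi_\ell(t)=\tfrac R2h_{\ell+1}(t)+\tfrac{\widetilde R}2\big(rh_\ell(t)+(1-r)\mathbf 1_{\{\ell=0\}}\big)+\gamma^2r\int_0^th_{\ell+2}(t-s)\psi_0(s)\,ds .
$$

For $\ell=0$ this is (1). Since $h_\ell'=-2\gamma h_{\ell+1}$, we have

$$
\psi'=\mathcal L\psi,\qquad \psi_\ell(0)=\tfrac R2h_{\ell+1}(0)+\tfrac{\widetilde R}2m_\ell .\tag{6}
$$

As $0\le h_\ell\le L^\ell$, we have $|\psi_\ell|\le CL^\ell$ on $[0,T]$. By (6), bounds of the same form hold for $\psi_\ell'$ and $\psi_\ell''$. Taylor's formula then gives, for $k<N$,

$$
\big|\psi_\ell((k+1)p)-\psi_\ell(kp)-p\,(\mathcal L\psi(kp))_\ell\big|\le Cp^2L^\ell .\tag{7}
$$

**Step 3: Doob decomposition and the approximate linear system.** The counterpart of $\psi_\ell$ for SGD is

$$
q_\ell(k)=\tfrac12\langle w_k,K^\ell w_k\rangle ,\qquad\text{so that}\quad q_0(k)=f(x_k).
$$

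By (3),

$$
q_\ell(k+1)-q_\ell(k)=-\gamma\langle K^{\ell+1}w_k,P_kw_k\rangle+\tfrac{\gamma^2}2\langle w_k,P_kK^{\ell+2}P_kw_k\rangle .
$$

We split $P_kK^{\ell+2}P_k=m_{\ell+2}P_k+\Delta_{\ell,k}$ and define a vector $a^{\ell,k}\in\mathbb R^n$, where

$$
\Delta_{\ell,k}=P_k(K^{\ell+2}-m_{\ell+2}I)P_k,\qquad
a^{\ell,k}_i=w_{k,i}\Big(-\gamma K^{\ell+1}w_k+\tfrac{\gamma^2}2m_{\ell+2}w_k\Big)_i .
$$

The increment is then $\sum_{i\in B_k}a^{\ell,k}_i+\frac{\gamma^2}2\langle w_k,\Delta_{\ell,k}w_k\rangle$, while $\sum_{i=1}^na^{\ell,k}_i=(\mathcal Lq(k))_\ell$. In terms of the centered batch sum

$$
Z_k(a)=\sum_{i\in B_k}a_i-p\sum_{i=1}^na_i ,
$$

we obtain the exact identity

$$
q_\ell(k+1)-q_\ell(k)=p\,(\mathcal Lq(k))_\ell+Z_k(a^{\ell,k})+\tfrac{\gamma^2}2\langle w_k,\Delta_{\ell,k}w_k\rangle .\tag{8}
$$

**Step 4: Control of the errors.** Call a sequence of random variables $Y=(Y_\ell)_{\ell\ge0}$, depending on $n$, *negligible* if $\mathbb E|Y_\ell|\le CL^\ell$ for all $\ell$ and $\mathbb E|Y_\ell|\to0$ for each fixed $\ell$. In that case $\mathbb E\|Y\|_*\to0$ by dominated convergence.

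Write $\mathbb E_A$ for the expectation over $z$, $\eta$ and the batches, with $A$ held fixed. The directional moments of the residual are

$$
M_s(k)=\sup_{\|u\|=1}\mathbb E_A\langle u,w_k\rangle^s,\qquad s\in\{2,4\}.
$$

We measure the distance of the diagonal of $K^\ell$ from a constant by

$$
\rho_\ell=\Big(\frac1n\sum_{i=1}^n\mathbb E\big((K^\ell)_{ii}-m_\ell\big)^2\Big)^{1/2}.
$$

The first estimate does not involve the algorithm.

**Lemma 2.1 (Data and initialization).** *We have $M_2(0)\le C/n$ and $M_4(0)\le C\delta_n/n$. The sequences $q(0)-\psi(0)$ and $(\rho_\ell)$ are negligible.*

The second is the main estimate of the paper.

**Proposition 2.1 (Delocalization).** *For $s\in\{2,4\}$ and all $k$,*

$$
M_s(k+1)\le(1+Cp)M_s(k).
$$

*Consequently, $M_2(k)\le C/n$ and $M_4(k)\le C\delta_n/n$ for $k\le N$.*

The fourth moment controls the first error in (8), and the second moment controls the other.

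**Proposition 2.2 (Accumulated errors).** *The following sequences are negligible:*

$$
\varepsilon^{\mathrm M}_\ell=\max_{k\le N}\Big|\sum_{j<k}Z_j(a^{\ell,j})\Big|,\qquad
\varepsilon^{\Delta}_\ell=\sum_{k<N}\big|\langle w_k,\Delta_{\ell,k}w_k\rangle\big| .
$$

*Proof of Theorem 1.1.* Let $g(k)=q(k)-\psi(kp)$. Summing (8) and (7) over the steps gives, for $k\le N$,

$$
\Big|g_\ell(k)-p\sum_{j<k}(\mathcal Lg(j))_\ell\Big|\le\varepsilon_\ell:=|g_\ell(0)|+\varepsilon_\ell^{\mathrm M}+\tfrac{\gamma^2}2\varepsilon_\ell^\Delta+CpL^\ell .
$$

By Lemma 2.1 and Proposition 2.2, $\varepsilon$ is negligible, so $\mathbb E\|\varepsilon\|_*\to0$. By (5),

$$
\|g(k)\|_*\le\|\varepsilon\|_*+Cp\sum_{j<k}\|g(j)\|_* ,
$$

and induction gives $\|g(k)\|_*\le(1+Cp)^k\|\varepsilon\|_*\le e^{CT}\|\varepsilon\|_*$. Now take the coordinate $\ell=0$ and use $|\psi_0'|\le C$ between grid points:

$$
\sup_{0\le t\le T}\big|f(x_{\lfloor t/p\rfloor})-\psi_0(t)\big|\le e^{CT}\|\varepsilon\|_*+Cp .
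$$

The right side tends to $0$ in probability. ∎

**Conclusion and future work.** Four moments of the residual suffice to identify the limit of multi-pass SGD. Right invariance of $A$ is used only to randomize $z$, and left invariance only to show $\rho_\ell\to0$. The proof therefore also applies without invariance, provided that $z$ is independent and uniform on its sphere and that $\rho_\ell\to0$ for each $\ell$ after the truncation in Step 1. It would be interesting to know whether directional moments can replace the bootstrap arguments used for nonlinear models.

---

# Supplementary material

Appendix A proves Lemma 2.1. Appendix B proves Propositions 2.1 and 2.2. Each begins with a standard moment computation. The reductions of Step 1 are in force throughout.

## A Estimates based on the variance of a quadratic form

### A.1 Generalities

**Lemma A.1.** *Let $y\in\mathbb R^D$ either have i.i.d. centered entries with finite fourth moment, or be uniform on a sphere about the origin. For every symmetric matrix $Q$ and vector $u$,*

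$$
\mathbb E\langle y,Qy\rangle=\mathbb Ey_1^2\operatorname{tr}Q,\qquad
\operatorname{Var}\langle y,Qy\rangle\le2\,\mathbb Ey_1^4\,\|Q\|_F^2,\qquad
\mathbb E\langle u,y\rangle^4\le3\,\mathbb Ey_1^4\,\|u\|^4 .
$$

*Proof.* A product of two or four coordinates has mean zero unless its indices pair up. This gives the first identity. With $\kappa=\mathbb Ey_1^4$ and $\kappa'=\mathbb Ey_1^2y_2^2$, it also gives

$$
\mathbb E\langle y,Qy\rangle^2=\kappa'(\operatorname{tr}Q)^2+(\kappa-\kappa')\sum_iQ_{ii}^2+2\kappa'\sum_{i\ne j}Q_{ij}^2 .
$$

The variance bound follows from $\kappa'\le(\mathbb Ey_1^2)^2\le\kappa$. Here the left inequality is an equality for i.i.d. entries. On the sphere it follows from the right one, because $\kappa+(D-1)\kappa'=D(\mathbb Ey_1^2)^2$. For the last claim, take $Q=uu^T$. ∎

We will also use $\|Q\|_F^2\le D\|Q\|^2$ and the value $\mathbb Ey_1^4=3/(D(D+2))\le3/D^2$ on the unit sphere.

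### A.2 Data and initialization: the proof of Lemma 2.1

*Directional moments.* For a unit vector $u$,

$$
\langle u,w_0\rangle=\langle n^{-1/2}A^Tu,z\rangle-\langle u,\eta\rangle,\qquad \|n^{-1/2}A^Tu\|^2\le L .
$$

Lemma A.1 gives

$$
M_2(0)\le\frac{LR}d+\frac{\widetilde R}n\le\frac Cn,\qquad
M_4(0)\le8\Big(\frac{9L^2R^2}{d^2}+3\,\mathbb E\eta_1^4\Big)\le\frac{C\delta_n}n .
$$

*Initial values.* We have

$$
2q_\ell(0)=\langle z,H^{\ell+1}z\rangle+\langle\eta,K^\ell\eta\rangle-2\langle n^{-1/2}K^\ell Az,\eta\rangle .
$$

Given $A$, the first two terms have variance at most $CL^{2\ell}\delta_n$ by Lemma A.1. The third is centered, with variance at most $4R\widetilde RL^{2\ell+1}/n$. The conditional mean of the sum is

$$
\tfrac Rd\operatorname{tr}H^{\ell+1}+\tfrac{\widetilde R}n\operatorname{tr}K^\ell .
$$

It is bounded by $CL^\ell$, and it tends to $2\psi_\ell(0)$ in probability by (4) and (6), hence also in mean. So $q(0)-\psi(0)$ is negligible.

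*The diagonal.* By left invariance, $\langle u,K^\ell u\rangle$ has the same law for every unit vector $u$. Thus $(K^\ell)_{ii}$ has the law of $\langle y,K^\ell y\rangle$, where $y$ is uniform on the unit sphere and independent of $A$. Lemma A.1, applied given $A$, yields

$$
\rho_\ell^2\le\frac{6L^{2\ell}}n+\mathbb E\big(\tfrac1n\operatorname{tr}K^\ell-m_\ell\big)^2 .
$$

This tends to $0$ by (4) and bounded convergence. Finally $\rho_\ell\le L^\ell$, since $(K^\ell)_{ii}$ and $m_\ell$ both lie in $[0,L^\ell]$. ∎

## B Estimates based on the moments of a batch sum

### B.1 Generalities

**Lemma B.1.** *For a fixed $a\in\mathbb R^n$, we have $\mathbb EZ_k(a)=0$ and $|\mathbb EZ_k(a)^j|\le Cp\|a\|^j$ for $j=2,3,4$.*

*Proof.* The mean vanishes because $\Pr(i\in B_k)=p$. Subtracting the average of the $a_i$ from each of them leaves $Z_k(a)$ unchanged and does not increase $\|a\|$. We may therefore assume $\sum_ia_i=0$, so that $Z_k(a)=\sum_{i\in B_k}a_i$.

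Expand the $j$-th power and group the terms by which indices coincide. There are at most 15 groups. A group with $\nu$ distinct indices, of multiplicities $c_1+\dots+c_\nu=j$, has expectation

$$
\Pr\big(\{1,\dots,\nu\}\subset B_k\big)\sum_{i_1,\dots,i_\nu\text{ distinct}}a_{i_1}^{c_1}\cdots a_{i_\nu}^{c_\nu}.
$$

The probability is at most $p$. By inclusion–exclusion, the sum is a linear combination, with universal coefficients, of products of power sums $\sum_ia_i^c$ of total degree $j$. Such a power sum is zero for $c=1$, and is at most $\|a\|^c$ in absolute value for $c\ge2$. ∎

### B.2 Delocalization of the residual: the proof of Proposition 2.1

Fix $A$ and a unit vector $u$. Put $v=\gamma Ku$, so that $\|v\|\le\gamma L$. By (3),

$$
\langle u,w_{k+1}\rangle=X-Z_k(a),\qquad\text{where}\quad X=\langle u-pv,w_k\rangle,\quad a_i=v_iw_{k,i}.
$$

The batch $B_k$ is independent of $X$ and $a$. Expand the $s$-th power and average over $B_k$. By Lemma B.1 the term linear in $Z_k(a)$ vanishes, and

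$$
\mathbb E_{B_k}\big(X-Z_k(a)\big)^s\le X^s+Cp\sum_{j=2}^s|X|^{s-j}\|a\|^j\le(1+Cp)X^s+Cp\|a\|^s .\tag{9}
$$

Both terms on the right are controlled by $M_s(k)$. By its definition,

$$
\mathbb E_AX^s\le(1+\gamma Lp)^sM_s(k).
$$

By Jensen's inequality with weights proportional to $v_i^2$,

$$
\mathbb E_A\|a\|^s=\mathbb E_A\Big(\sum_iv_i^2w_{k,i}^2\Big)^{s/2}\le\|v\|^{s-2}\sum_iv_i^2\,\mathbb E_Aw_{k,i}^s\le(\gamma L)^sM_s(k).
$$

Take $\mathbb E_A$ in (9), and then the supremum over $u$. This gives $M_s(k+1)\le(1+Cp)M_s(k)$. The bounds for $k\le N$ follow from Lemma 2.1 and $(1+Cp)^N\le e^{CT}$. ∎

### B.3 The accumulated errors: the proof of Proposition 2.2

*The martingale error.* Each $a_i^{\ell,k}$ has the form $\langle e_i,w_k\rangle\langle v,w_k\rangle$, where $v$ depends only on $A,i,\ell$ and $\|v\|\le CL^\ell$. By Cauchy–Schwarz and Proposition 2.1, for $k\le N$,

$$
\mathbb E_A\|a^{\ell,k}\|^2\le CL^{2\ell}\,nM_4(k)\le CL^{2\ell}\delta_n .
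$$

The vector $a^{\ell,k}$ is determined by $A,z,\eta,B_0,\dots,B_{k-1}$, so the variables $Z_k(a^{\ell,k})$ are martingale differences. Doob's $L^2$ inequality and Lemma B.1 give

$$
\mathbb E(\varepsilon_\ell^{\mathrm M})^2\le4\sum_{k<N}\mathbb EZ_k(a^{\ell,k})^2\le CNp\,L^{2\ell}\delta_n\le CL^{2\ell}\delta_n .
$$

Thus $\varepsilon^{\mathrm M}$ is negligible.

*The remaining error.* The matrix $\Delta=\Delta_{\ell,k}$ is symmetric, has rank at most $\beta$, and depends only on $A$ and $B_k$. Write $\Delta=\sum_{j\le\beta}\theta_ju_ju_j^T$ with orthonormal $u_j$. Given $A$, the residual $w_k$ is independent of $B_k$. Proposition 2.1 therefore gives, for $k\le N$,

$$
\mathbb E\big[\,|\langle w_k,\Delta w_k\rangle|\;\big|\;A,B_k\big]\le M_2(k)\sum_{j\le\beta}|\theta_j|\le\frac Cn\sqrt\beta\,\|\Delta\|_F .
$$

A given index lies in $B_k$ with probability $p$, and two distinct indices both do with probability at most $p^2$. Separating the diagonal and off-diagonal entries, we get

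$$
\mathbb E\|\Delta\|_F^2\le pn\rho_{\ell+2}^2+p^2\,\mathbb E\|K^{\ell+2}\|_F^2\le\beta\big(\rho_{\ell+2}^2+pL^{2\ell+4}\big).
$$

Together, these bounds give $\mathbb E|\langle w_k,\Delta w_k\rangle|\le Cp\,(\rho_{\ell+2}+\sqrt p\,L^\ell)$. Summing over the $N\le T/p$ steps,

$$
\mathbb E\,\varepsilon_\ell^\Delta\le C\big(\rho_{\ell+2}+\sqrt p\,L^\ell\big).
$$

Since $p\to0$ and $(\rho_\ell)$ is negligible, $\varepsilon^\Delta$ is negligible. ∎
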